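# THE CLOSURE OPERATION IN THE DUALITY OF AMBIGUOUS UTILITY AND RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case expected regret over a penalized family of probability measures is a convex functional on $\mathcal L^2$. Rockafellar identified its conjugate as the closure of an infimum of divergence plus penalty, and left open when the closure can be dropped. This article determines exactly which regret functions allow that for every penalty. On an atomless probability space they are those with positive slope at $-\infty$, together with those that are bounded below and grow at least quadratically at $+\infty$. It also determines exactly which penalties allow it for every regret function that is bounded below. For penalties monotone in the convex order, which on an atomless space are the law-invariant ones, the closure can be dropped for every state-independent regret function, and the infimum is attained. No continuity or compactness is needed for that.

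**Keywords:** *risk quantification, regret quantification, stochastic ambiguity, conjugate duality, divergences, law invariance, optimal transport, superquantiles*

## 1 Regret under ambiguity

A decision maker who distrusts a probability model can compute expected utility under many models, adjust each result by a penalty for implausibility, and keep the worst. Such preferences go back to Gilboa and Schmeidler [5] and Maccheroni, Marinacci and Rustichini [11]. When gains are turned into losses, utility becomes regret, and regret generates risk through the trade-off formula of Ben-Tal and Teboulle [3] and Rockafellar and Uryasev [17]. Rockafellar [16, Theorem 5] dualized this whole construction. His formula for the conjugate is explicit except for a final passage to the lower semicontinuous hull, and he asked whether further assumptions could remove that step.

Is the hull a technicality, or can it change the answer? We will see that it can turn $\infty$ into $0$, even for the regret behind superquantiles. Theorems 1 and 2 give necessary and sufficient conditions for removing it, first on the regret function when the penalty is arbitrary, and then on the penalty when the regret function is bounded below. Theorem 3 removes it for every regret function when the penalty respects the convex order, and gives a sharp bound on a minimizer. Theorem 4 shows how much survives when regret depends on the state.

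The usual rules for conjugates of compositions rest on continuity or interiority [20, Section 2.8]. They fit poorly here, since on an atomless space even the worst-case and log-exponential risk quantifiers are nowhere continuous on $\mathcal L^2$. Föllmer and Gundel [4] and Owari [13] treat infima of divergences under weak compactness in $\mathcal L^1$, and Bartl, Drapeau and Tangpi [1] use such infima to represent robust certainty equivalents. Without compactness, the closest work is on reverse information projections, by Li [10], Larsson, Ramdas and Ruf [9], and Ram et al. [14]. It concerns relative entropy and certain Rényi divergences, and obtains minimizers by enlarging the family of measures. Here the regret function is general and the family stays as given.

Fix a probability space $(\Omega,\mathcal F,P_0)$ and let $\mathcal P_0=\{Q\in\mathcal L^2_+\mid E[Q]=1\}$. By a *penalty* $\bar{\mathcal J}:\mathcal L^2\to[0,\infty]$ and a *regret function* $v:\mathbb R\to(-\infty,\infty]$ we always mean ones satisfying

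$$\begin{array}{ll}
(A1)&\bar{\mathcal J}\text{ is convex and lower semicontinuous (lsc)},\ \ \bar{\mathcal Q}:=\operatorname{dom}\bar{\mathcal J}\subset\mathcal P_0,\ \ \bar{\mathcal J}(1)=0,\\
(A2)&v\text{ is convex, lsc and nondecreasing},\ \ v(0)=0,\ \ v(x)>x\text{ for }x\ne0.
\end{array}$$

These are the assumptions of [16, Theorem 5], except that the risk quantifier $\bar{\mathcal R}=\bar{\mathcal J}^*$ is also required there to be *averse*, meaning $\bar{\mathcal R}(X)>E[X]$ for nonconstant $X$. We will not need aversity, although the counterexamples in Theorems 1 and 2 will have it. With $0\cdot\infty=0$, the ambiguous regret and the risk it generates are

$$\mathcal V(X)=\sup_{\bar Q\in\bar{\mathcal Q}}\{E[v(X)\bar Q]-\bar{\mathcal J}(\bar Q)\},\qquad \mathcal R(X)=\inf_{C\in\mathbb R}\{C+\mathcal V(X-C)\}.\tag{1.1}$$

Put $\mathcal K=\mathcal V^*$. Directly from (1.1), $\mathcal R^*(Q)$ equals $\mathcal K(Q)$ if $E[Q]=1$ and $\infty$ otherwise, so everything depends on $\mathcal K$.

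The conjugate $k=v^*$ has $k\ge0$, $k(1)=0$ and $k(0)=-\inf v$. The endpoints of its domain are

$$a=\lim_{x\to-\infty}v(x)/x\in[0,1),\qquad b=\lim_{x\to\infty}v(x)/x\in(1,\infty].$$

For $p\ge0$ let

$$h(p,q)=\sup_{x\in\operatorname{dom}v}\{xq-pv(x)\}=\begin{cases}pk(q/p)&\text{if }p>0,\\ \lim_{t\to\infty}k(1+tq)/t&\text{if }p=0.\end{cases}\tag{1.2}$$

This function, called $\operatorname{cl}\bar k$ in [16], is nonnegative, convex and lsc. It has $h(p,0)=pk(0)$, and

$$\text{for }q\ge0,\ h(\cdot,q)\text{ is nonincreasing on }[0,q],\text{ zero at }q,\text{ and nondecreasing on }[q,\infty),\tag{1.3}$$

$$h(p,q)<\infty\ \text{ implies }\ q\ge ap,\ \text{ and also }q\le bp\text{ if }b<\infty.\tag{1.4}$$

Define

$$\mathcal D(\bar Q,Q)=E[h(\bar Q,Q)],\qquad \Phi(\bar Q,Q)=\mathcal D(\bar Q,Q)+\bar{\mathcal J}(\bar Q),\qquad \mathcal K_0(Q)=\inf_{\bar Q\in\bar{\mathcal Q}}\Phi(\bar Q,Q),\tag{1.5}$$

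with $\Phi=\infty$ when $\bar Q\notin\bar{\mathcal Q}$. Rockafellar's theorem says that

$$\mathcal K=\operatorname{cl}\mathcal K_0.\tag{1.6}$$

We recall his argument to confirm that aversity plays no part. The function $h(p,\cdot)$ is conjugate to $f_p$, where $f_p=pv$ for $p>0$ and $f_0$ is the indicator of $\operatorname{cl}\operatorname{dom}v$. Conjugate normal convex integrands give conjugate integral functionals on $\mathcal L^2$ provided each functional is finite somewhere [15], as happens here at $X=0$ and $Q=\bar Q$. Hence

$$\mathcal K_0^*(X)=\sup_{\bar Q\in\bar{\mathcal Q}}\{E[f_{\bar Q}(X)]-\bar{\mathcal J}(\bar Q)\}.$$

This equals $\mathcal V(X)$ if $X\in\operatorname{cl}\operatorname{dom}v$ almost surely. Otherwise both are $\infty$, as $\bar Q=1$ shows. Since $\mathcal K_0$ is convex, nonnegative and zero at $1$, (1.6) follows.

Our question is whether $\mathcal K=\mathcal K_0$. If that holds and the infimum in (1.5) is attained for every $Q$, we call the dualization *exact*. Only points with $\mathcal K(Q)<\infty$ need attention. At such a point (1.6) supplies an *approximating sequence*, meaning pairs $(\bar Q_n,Q_n)\in\operatorname{dom}\Phi$ with

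$$Q_n\to Q\ \text{ in }\mathcal L^2,\qquad \limsup_n\Phi(\bar Q_n,Q_n)\le\mathcal K(Q).$$

Then in fact $\Phi(\bar Q_n,Q_n)\to\mathcal K(Q)$, and $Q_n,Q\ge0$ by (1.4).

**Lemma 1.** *If some approximating sequence for $Q$ has $\{\bar Q_n\}$ bounded in $\mathcal L^2$, then $\mathcal K(Q)=\mathcal K_0(Q)=\Phi(\bar Q,Q)$ for some $\bar Q\in\bar{\mathcal Q}$.*

**Proof.** The convex functional $\Phi$ is lsc by Fatou's lemma, hence weakly lsc. A weak cluster point $\bar Q$ of $\{\bar Q_n\}$ therefore has $\Phi(\bar Q,Q)\le\mathcal K(Q)\le\mathcal K_0(Q)$. □

In particular, exactness always holds when $\mathcal L^2$ is finite-dimensional. In general the $\bar Q_n$ are known to be bounded only in $\mathcal L^1$.

## 2 What must be asked of the regret function?

Suppose first that $v$ is bounded below, which means that utility is bounded above. Then $c=k(0)$ is finite, and we can introduce

$$g(p,q)=h(p,q)-cp=\sup_{x\in\operatorname{dom}v}\{xq-p(v(x)+c)\},\qquad \mathcal G(A,Q)=c+E[g(A,Q)].\tag{2.1}$$

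For $A\in\mathcal P_0$ we have $\mathcal G(A,Q)=\mathcal D(A,Q)$. The advantage is that $g$, which is still convex and lsc, is *nonincreasing in $p$*. Lower bounds on the densities $\bar Q_n$ will therefore be enough. Note that $-cp\le g\le h$ and $g(p,0)=0$.

The next lemma uses Komlós's theorem [7]: a bounded sequence in $\mathcal L^1$ has a subsequence whose arithmetic means converge almost surely to an integrable limit. Combining this kind of compactness with control of negative parts is a technique familiar from Kramkov and Schachermayer [8].

**Lemma 2.** *Suppose $v$ is bounded below, $\mathcal K(Q)<\infty$ and $\varepsilon>0$. There exist $A\in\mathcal L^2_+$ and $\bar Q_n\in\bar{\mathcal Q}$ such that $A_n=\min\{\bar Q_n,A\}$ converges to $A$ almost surely and in $\mathcal L^2$, and*

$$\mathcal G(A,Q)+\limsup_n\bar{\mathcal J}(\bar Q_n)\le\mathcal K(Q)+\varepsilon.\tag{2.2}$$

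**Proof.** Subsequences and arithmetic means of approximating sequences are again approximating sequences, by the convexity of $\Phi$. We may thus take one with $Q_n\to Q$ and $\bar Q_n\to M\in\mathcal L^1_+$ almost surely.

Fix $x<0$ and put $\eta=v(x)+c\ge0$. The function $g(p,q)-xq+\eta p$ is nonnegative and lsc. Applying Fatou's lemma to it, and using $E[\bar Q_n]=1$ and $E[Q_n]\to E[Q]$, we get

$$\liminf_n\mathcal G(\bar Q_n,Q_n)\ge\mathcal G(M,Q)-\eta.$$

As $x\to-\infty$ we have $\eta\to0$, so

$$\mathcal G(M,Q)+\limsup_n\bar{\mathcal J}(\bar Q_n)\le\mathcal K(Q).$$

In particular $g(M,Q)$ is integrable. For $m\ge1$ let $M_m=\min\{M,mQ\}\in\mathcal L^2_+$. Since $g(mQ,Q)\le g(Q,Q)\le0$,

$$g(M,Q)\le g(M_m,Q)\le\max\{g(M,Q),0\}.$$

Moreover $g(M_m,Q)\to g(M,Q)$ almost surely: where $Q>0$ we eventually have $M_m=M$, and where $Q=0$ both expressions vanish. By dominated convergence, $A=M_m$ satisfies (2.2) for large $m$. Finally, $A\le M$ gives $A_n\to A$ almost surely, and hence in $\mathcal L^2$. □

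Two quite different conditions on $v$ now come into play:

$$\begin{array}{ll}(C1)&a>0,\\ (C2)&E[k(Q)]<\infty\ \text{ for all }Q\in\mathcal L^2_+.\end{array}$$

They exclude each other, because (C1) makes $k$ infinite near $0$. Together they account for every favorable case.

**Theorem 1: regret functions that never need the closure.** *Let $\mathcal L^2$ be infinite-dimensional and fix a regret function $v$.*

(a) *One has $\mathcal K=\mathcal K_0$ for every penalty if and only if (C1) or (C2) holds. If both fail, there are a sublinear averse $\bar{\mathcal R}$ and a density $Q\in\mathcal P_0$ with*

$$\mathcal R^*(Q)=\mathcal K(Q)=0,\qquad\mathcal K_0(Q)=\infty.\tag{2.3}$$

(b) *The dualization is exact for every penalty if and only if (C1) holds or $v$ is the indicator of $(-\infty,0]$.*

(c) *When $P_0$ is atomless, (C2) is equivalent to*

$$\inf v>-\infty\quad\text{and}\quad\liminf_{x\to\infty}v(x)/x^2>0.\tag{2.4}$$

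**Proof.** *Sufficiency in* (a). Under (C1), every approximating sequence has $\bar Q_n\le Q_n/a$ by (1.4), and Lemma 1 gives exactness.

Under (C2), $k$ is finite on $[0,\infty)$, so Lemma 2 applies. Take $A$, $A_n$, $\bar Q_n$ from it and fix $\lambda\in(0,1)$. By (A1) and the monotonicity of $g$,

$$\mathcal K_0(Q)\le\Phi((1-\lambda)\bar Q_n+\lambda,Q)\le\mathcal G((1-\lambda)A_n+\lambda,Q)+\bar{\mathcal J}(\bar Q_n).$$

The integrands $g((1-\lambda)A_n+\lambda,Q)$ lie between $-c(A+1)$ and $\lambda k(Q/\lambda)$, both integrable. Also, $g(\cdot,q)$ is continuous on $(0,\infty)$ for $q\ge0$. Dominated convergence followed by convexity yields

$$\mathcal K_0(Q)\le(1-\lambda)\mathcal G(A,Q)+\lambda E[k(Q)]+\limsup_n\bar{\mathcal J}(\bar Q_n).$$

Letting $\lambda\to0$ and using (2.2), we obtain $\mathcal K_0(Q)\le\mathcal K(Q)+\varepsilon$ for every $\varepsilon>0$.

*Necessity in* (a). Suppose $a=0$ and (C2) fails. We first find disjoint events $B_1,B_2,\dots$ of positive probability and a density $Q\in\mathcal P_0$ that vanishes on the odd-numbered ones, such that

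$$\text{either }k(0)=\infty,\quad\text{or }\ E[k(Q/m)\mathbf 1_{\{Q\ge m\}}]=\infty\text{ for every }m>0.\tag{2.5}$$

If $k$ is not finite on $[0,\infty)$, then $k(0)=\infty$ or $b<\infty$. Infinite dimensionality provides disjoint events with $0<P_0(B_j)\le2^{-j}$. Take $Q$ proportional to $\sum_jj\mathbf 1_{B_{2j}}$. It is unbounded, so (2.5) holds.

If $k$ is finite on $[0,\infty)$, it is bounded on each $[0,t]$. Take $Y\in\mathcal L^2_+$ with $E[k(Y)]=\infty$. We can then choose $1\le t_1<t_2<\cdots$ inductively so that

$$E[Y^2\mathbf 1_{\{Y>t_j\}}]\le2^{-j},\qquad E[k(Y)\mathbf 1_{B_j}]\ge1\ \text{ for }B_j=\{t_j<Y\le t_{j+1}\}.$$

Take $Q$ proportional to $\sum_jjY\mathbf 1_{B_{2j}}\in\mathcal L^2$. Given $m$, we have $Q/m\ge Y>1$ on $B_{2j}$ for all large $j$. Since $k$ is nondecreasing on $[1,\infty)$, (2.5) again holds.

Next we build the penalty. Because $a=0$, each $k(n^{-3})$ is finite. From the odd-numbered $B_j$ select a subsequence $F_n$ with probabilities $p_n$ so small that

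$$\varepsilon_n:=2n^2p_n^{1/2}\quad\text{satisfies}\quad\varepsilon_n(1+k(n^{-3}))\le2^{-n}.$$

Put $F=\bigcup_nF_n$, $U_n=p_n^{-1}\mathbf 1_{F_n}$, and $Z=\gamma\sum_nn^{-1}p_n^{-1/2}\mathbf 1_{F_n}\in\mathcal L^2$, with $\gamma\ge1$ large enough that $E[Z]\ge2$. Let $\bar{\mathcal J}$ be the indicator of the closed convex set

$$\bar{\mathcal Q}=\{\bar Q\in\mathcal P_0\mid\bar Q\le E[Z\bar Q]\text{ almost surely on }\Omega\setminus F\}.\tag{2.6}$$

This set contains $1+H$ whenever $E[H]=0$ and $|H|\le1/3$, so (A1) holds. For nonconstant $X$, the choice $H=\frac13(\mathbf 1_{\{X>E[X]\}}-P_0\{X>E[X]\})$ has $E[XH]>0$, so $\bar{\mathcal R}$ is averse.

Two features of (2.6) matter. First, no $\bar Q\in\bar{\mathcal Q}$ vanishes on all of $F$, since then $E[Z\bar Q]=0$ and $\bar Q$ would vanish everywhere. Second, $\varepsilon_nE[ZU_n]\ge2n$, so

$$(1-\varepsilon_n)S+\varepsilon_nU_n\in\bar{\mathcal Q}\quad\text{whenever }S\in\mathcal P_0,\ S\le2n.\tag{2.7}$$

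Consider any $\bar Q\in\bar{\mathcal Q}$ and let $m=E[Z\bar Q]>0$. If $k(0)=\infty$, then $\mathcal D(\bar Q,Q)=\infty$, because $\bar Q$ puts mass on $F$, where $Q=0$. Otherwise, on $\{Q\ge m\}\subset\Omega\setminus F$ we have $\bar Q\le m\le Q$. There $h(\bar Q,Q)\ge mk(Q/m)$ by (1.3), and (2.5) again gives $\mathcal D(\bar Q,Q)=\infty$. Thus $\mathcal K_0(Q)=\infty$.

On the other hand, $S_n=\min\{Q,n\}/E[\min\{Q,n\}]$ tends to $Q$ in $\mathcal L^2$ and is at most $2n$ for large $n$. Set

$$\bar Q_n=(1-\varepsilon_n)S_n+\varepsilon_nU_n,\qquad Q_n=(1-\varepsilon_n)S_n+n^{-3}\varepsilon_nU_n.$$

Then $\bar Q_n\in\bar{\mathcal Q}$ for large $n$ by (2.7), and $Q_n\to Q$ because $\|n^{-3}\varepsilon_nU_n\|_2=2/n$. Since $\mathcal D(\bar Q_n,Q_n)=\varepsilon_nk(n^{-3})\to0$, we have (2.3).

*Proof of* (b). Case (C1) was covered above. If $v$ is the indicator of $(-\infty,0]$, equivalently $k=0$ on $[0,\infty)$, then $\mathcal K_0$ is the indicator of $\mathcal L^2_+$ and $\bar Q=1$ attains the infimum.

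By (a), it remains to disprove attainment when (C2) holds and $k$ is not identically $0$ on $[0,\infty)$. Build (2.6) from any disjoint events $B_j$ of positive probability, and let $S\in\mathcal P_0$ be proportional to $\mathbf 1_{\Omega\setminus F}$. Put $\beta=1$ if $k(0)>0$, and $\beta=\max\{q\mid k(q)=0\}<\infty$ if $k(0)=0$. By (2.7), for large $n$,

$$\mathcal K_0(\beta S)\le(1-\varepsilon_n)k(\beta/(1-\varepsilon_n))+\varepsilon_nk(0)\to0.$$

A minimizer would therefore have $h(\bar Q,\beta S)=0$ almost surely. If $k(0)>0$, this forces $\bar Q=0$ on $F$. If $k(0)=0$, then $h(p,q)>0$ whenever $q>\beta p$, so it forces $\bar Q\ge S$ and hence $\bar Q=S$. Either way $\bar Q$ vanishes on $F$, which is impossible.

*Proof of* (c). Condition (2.4) says that $v(x)\ge\max\{0,x\}^2/(4C)-C$ for some $C>0$ and all $x$. By conjugacy this means $k(q)\le C(1+q^2)$ for all $q\ge0$, which implies (C2).

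Conversely, suppose (C2) holds but there is no such $C$. As $k$ is bounded on $[0,1]$, there are $q_j\ge1$ with $k(q_j)\ge2^jq_j^2$. Choose disjoint events $B_j$ of probability $2^{-j}q_j^{-2}$. Then $Q=\sum_jq_j\mathbf 1_{B_j}$ lies in $\mathcal L^2_+$ and has $E[k(Q)]=\infty$, a contradiction. □

On an atomless space, the exponential regret $e^x-1$ passes the test. With an indicator penalty, that special case is close to Li's theorem on reverse information projections [10]. The regret $v(x)=-u(-x)$ coming from the power utility $u(y)=((1+y)^{1-\rho}-1)/(1-\rho)$ passes for $\rho>1$ and fails for $0<\rho<1$. Logarithmic utility fails, and so does the superquantile regret

$$v_\alpha(x)=(1-\alpha)^{-1}\max\{0,x\},\qquad\alpha\in(0,1).\tag{2.8}$$

## 3 What must be asked of the ambiguity?

When $v$ fails the test, something must be required of the penalty. For $v_\alpha$ the requirement is easy to see. In that case $h$ is the indicator of $\{0\le(1-\alpha)q\le p\}$, so that, as in [16, (4.27)],

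$$\mathcal K_0(Q)=\bar{\mathcal J}_\downarrow((1-\alpha)Q)\ \text{ for }Q\ge0,\quad\text{where }\ \bar{\mathcal J}_\downarrow(A)=\inf\{\bar{\mathcal J}(\bar Q)\mid\bar Q\ge A\}.\tag{3.1}$$

The condition needed is thus

$$(C3)\quad\bar{\mathcal J}_\downarrow\text{ is lsc on }\mathcal L^2_+.$$

This single example turns out to govern all regret functions that are bounded below.

**Theorem 2: the superquantile as a test case.** *For a penalty $\bar{\mathcal J}$, the following are equivalent:*

(a) *$\mathcal K=\mathcal K_0$ for every regret function that is bounded below;*

(b) *$\mathcal K=\mathcal K_0$ for $v=v_\alpha$, for some $\alpha\in(0,1)$;*

(c) *(C3) holds.*

*On the other hand, if $P_0$ is atomless and $v$ is unbounded below with $a=0$, there is a sublinear averse $\bar{\mathcal R}$ for which (C3) holds but $\mathcal K\ne\mathcal K_0$.*

**Proof.** Clearly (a) implies (b), and (b) implies (c) by (3.1). Assume (c), and take $A$, $A_n$, $\bar Q_n$ from Lemma 2. Every $\bar Q\in\bar{\mathcal Q}$ with $\bar Q\ge A$ has $\mathcal D(\bar Q,Q)\le\mathcal G(A,Q)$. Therefore

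$$\mathcal K_0(Q)\le\mathcal G(A,Q)+\bar{\mathcal J}_\downarrow(A)\le\mathcal G(A,Q)+\liminf_n\bar{\mathcal J}_\downarrow(A_n)\le\mathcal K(Q)+\varepsilon,$$

where the last step uses $A_n\le\bar Q_n$ and (2.2). This gives (a).

For the final assertion, $k$ is finite on $(0,1]$ with $k(0)=\infty$. Partition $\Omega$ into events $B_n$ with probabilities $r_n>0$ such that $\sum_nr_nk(1/n)<\infty$. Let $\bar{\mathcal J}$ be the indicator of

$$\bar{\mathcal Q}=\{\bar Q\in\mathcal P_0\mid E[\bar Q\mathbf 1_{B_n}]\ge r_n/2\text{ for all }n\}.$$

Condition (A1) and aversity follow as for (2.6). An element $A\in\mathcal L^2_+$ is dominated by a member of $\bar{\mathcal Q}$ exactly when

$$\sum_n\max\{E[A\mathbf 1_{B_n}],r_n/2\}\le1.$$

Necessity is clear. For sufficiency, add on each $B_n$ the constant in $[0,1/2]$ needed to make up any deficit, and then add a global constant to reach mean $1$. The displayed sum is lsc in $A$, so (C3) holds.

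Choose $F_n\subset B_n$ of probability $r_n^2$ and let $Q=\sum_n(nr_n)^{-1}\mathbf 1_{F_n}\in\mathcal L^2$. If $\bar Q\in\bar{\mathcal Q}$ had $\mathcal D(\bar Q,Q)<\infty$, it would vanish off $\bigcup_nF_n$. The Cauchy–Schwarz inequality would then give $E[\bar Q^2\mathbf 1_{F_n}]\ge1/4$ for all $n$, which is impossible. Hence $\mathcal K_0(Q)=\infty$.

Now define $(\bar Q_N,Q_N)$ to be $(r_n^{-1}\mathbf 1_{F_n},Q)$ on $B_n$ for $n\le N$, and $(1,1)$ elsewhere. Then $\bar Q_N\in\bar{\mathcal Q}$, $Q_N\to Q$ in $\mathcal L^2$, and $\mathcal D(\bar Q_N,Q_N)=\sum_{n\le N}r_nk(1/n)$. Thus $\mathcal K(Q)<\infty$. □

Optimal transport supplies a large class of penalties satisfying (C3). Let $\Omega$ be a Polish space with its Borel field, and let $d:\Omega\times\Omega\to[0,\infty]$ be lsc with $d(\omega,\omega)=0$. For $\bar Q\in\mathcal P_0$, let $\mathcal T(\bar Q)$ be the least value of $\int d\,d\pi$ over couplings $\pi$ of $P_0$ and $\bar QP_0$. This optimal cost is attained, and it is convex and lsc under weak convergence of the marginals [19, Chapter 4]. We therefore get a penalty by setting

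$$\bar{\mathcal J}(\bar Q)=\theta(\mathcal T(\bar Q))\ \text{ on }\mathcal P_0,\qquad\bar{\mathcal J}=\infty\ \text{ elsewhere},\tag{3.2}$$

for any convex, nondecreasing, lsc $\theta:[0,\infty]\to[0,\infty]$ with $\theta(0)=0$. Wasserstein balls within $\mathcal P_0$ are a special case.

**Corollary 1: transport ambiguity.** *For a penalty (3.2), one has $\mathcal K=\mathcal K_0$ for every regret function that is bounded below.*

**Proof.** Let $0\le A\le\bar Q\in\bar{\mathcal Q}$, and let $\pi$ be an optimal coupling for $\bar Q$. Multiply $\pi(d\omega,d\omega')$ by $A(\omega')/\bar Q(\omega')\in[0,1]$, with $0/0=0$. The second marginal of the result has density $A$. Its first marginal is dominated by $P_0$, so it has a density $1-H$ with $0\le H\le1$. Adding the mass $HP_0$ along the diagonal costs nothing and produces a coupling of $P_0$ with $(A+H)P_0$. Hence $\bar{\mathcal J}(A+H)\le\bar{\mathcal J}(\bar Q)$.

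If now $A_n\to A$ in $\mathcal L^2_+$ and $\bar{\mathcal J}_\downarrow(A_n)<\gamma$, there are $H_n$ with $0\le H_n\le1$ and $\bar{\mathcal J}(A_n+H_n)<\gamma$. A weak cluster point $H\ge0$ has $\bar{\mathcal J}(A+H)\le\gamma$. This proves (C3), and Theorem 2 applies. □

## 4 Law invariance versus compactness

The results so far do not cover logarithmic utility, nor do they provide attainment for exponential utility. Both can be had when the penalty depends only on how dispersed a density is. Write $Y'\preceq Y$ for the convex order, meaning $E[\varphi(Y')]\le E[\varphi(Y)]$ for all convex $\varphi:\mathbb R\to\mathbb R$, and consider

$$(C4)\quad\bar{\mathcal J}(\bar Q')\le\bar{\mathcal J}(\bar Q)\ \text{ whenever }\bar Q',\bar Q\in\mathcal P_0\text{ and }\bar Q'\preceq\bar Q.$$

On any probability space this covers divergence penalties $E[\varphi(\bar Q)]$, divergence balls, and the penalties dual to superquantile and worst-case risk. On an atomless space, a proper convex lsc functional on $\mathcal L^2$ is law invariant if and only if its conjugate is, and if and only if it is monotone in the convex order [2]. There, (C4) says precisely that $\bar{\mathcal R}(X)$ depends only on the distribution of $X$.

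Condition (C4) provides no compactness, since it allows $\bar{\mathcal Q}=\mathcal P_0$. It does let us replace any candidate density by one that is at least as good and has controlled norm. The starting point is a classical fact of majorization, cf. [12]:

$$\text{if }E[Y']=E[Y]\text{ and }Y'\text{ lies pointwise between }Y\text{ and a constant }t,\text{ then }Y'\preceq Y.\tag{4.1}$$

To see this, subtract from $\varphi$ an affine function supporting it at $t$, after which $\varphi(Y')\le\varphi(Y)$ pointwise.

Clipped densities go back to Huber's robust tests [6], and least favorable measures were applied to robust utility by Schied [18]. We use clipping to get below two densities at once while staying between them.

**Lemma 3.** *For any $\bar Q,S\in\mathcal P_0$ there is $\bar Q'\in\mathcal P_0$, lying pointwise between $\bar Q$ and $S$, such that $\bar Q'\preceq\bar Q$ and $\bar Q'\preceq S$.*

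**Proof.** We may suppose $\bar Q\ne S$. For $t\ge0$ let $M_t$ be the pointwise median of $\bar Q$, $S$ and $t$. Its mean is continuous in $t$, equals $E[\min\{\bar Q,S\}]<1$ at $t=0$, and tends to $E[\max\{\bar Q,S\}]>1$ as $t\to\infty$. Choose $t$ with $E[M_t]=1$ and put $\bar Q'=M_t$. The median of three numbers lies between any two of them, so (4.1) applies to both $\bar Q$ and $S$. □

**Theorem 3: exact dualization under convex-order monotonicity.** *If the penalty satisfies (C4), then for every regret function $v$ and every $Q\in\mathcal L^2$,*

$$\mathcal V^*(Q)=\min_{\bar Q\in\bar{\mathcal Q}}\{E[h(\bar Q,Q)]+\bar{\mathcal J}(\bar Q)\}.\tag{4.2}$$

*The same formula gives $\mathcal R^*(Q)$ for $Q\in\mathcal P_0$. For nonzero $Q\ge0$, some minimizer satisfies*

$$\bar Q\preceq Q/E[Q],\quad\text{and hence}\quad\|\bar Q\|_r\le\|Q\|_r/E[Q]\ \text{ for }1\le r\le\infty.\tag{4.3}$$

**Proof.** Let $Q\in\mathcal L^2_+$ have mean $s>0$, and suppose $\Phi(\bar Q,Q)<\infty$. Apply Lemma 3 with $S=Q/s$. We claim that

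$$\Phi(\bar Q',Q)\le\Phi(\bar Q,Q).\tag{4.4}$$

The penalty does not increase, by (C4), so only $\mathcal D$ needs attention.

If $a<s<b$, choose $x\in\partial k(s)$, so that $v(x)$ is finite and $k(s)=xs-v(x)$. The function

$$\tilde h(p,q)=h(p,q)-xq+pv(x)$$

is nonnegative, is convex in $p$, and vanishes at $p=q/s$ for each $q\ge0$. Since $\bar Q'$ lies between $\bar Q$ and $Q/s$, we get $\tilde h(\bar Q',Q)\le\tilde h(\bar Q,Q)$ pointwise. The added linear terms have the same expectation on both sides, because $E[\bar Q']=E[\bar Q]=1$. Hence $\mathcal D(\bar Q',Q)\le\mathcal D(\bar Q,Q)$.

If instead $s\le a$ or $s\ge b$, then (1.4) gives $Q\ge s\bar Q$ or $Q\le s\bar Q$, respectively. The two sides have equal means, so $\bar Q=S=\bar Q'$. This proves (4.4) in all cases.

Now let $Q\ne0$ have $\mathcal K(Q)<\infty$, and take an approximating sequence. We have $E[Q_n]\to E[Q]>0$. By (4.4), for large $n$ we can replace $\bar Q_n$ by a density $\bar Q_n'\preceq Q_n/E[Q_n]$ and still have an approximating sequence. The norms $\|\bar Q_n'\|_2\le\|Q_n\|_2/E[Q_n]$ are bounded, so Lemma 1 gives (4.2). Applying (4.4) once more, to a minimizer, gives (4.3).

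If $\mathcal K(Q)=\infty$, the choice $\bar Q=1$ meets all the claims. Finally, $\mathcal V$ agrees with $v$ on constants, so $\mathcal K(0)=-\inf\mathcal V\ge k(0)=\Phi(1,0)$. This gives (4.2) at $Q=0$. □

The bound (4.3) is sharp. For $\bar{\mathcal R}(X)=\sup X$, $v(x)=e^x-1$ and $Q\in\mathcal P_0$, the expression minimized is the relative entropy of $QP_0$ with respect to $\bar QP_0$, and the only minimizer is $\bar Q=Q$.

Attainment also yields a chain rule that needs no continuity of $\bar{\mathcal R}$.

**Corollary 2: subgradients of ambiguous regret.** *Assume (C1) or (C4), and let $\mathcal V(X)<\infty$. An element $Q\in\mathcal L^2$ belongs to $\partial\mathcal V(X)$ if and only if some $\bar Q$ attains the supremum in (1.1) and satisfies, almost surely,*

$$Q\in\bar Q\,\partial v(X)\ \text{ where }\bar Q>0,\qquad Q\text{ is normal to }\operatorname{dom}v\text{ at }X\ \text{ where }\bar Q=0.$$

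**Proof.** Since $\mathcal V(X)<\infty$ and $v(X)\ge X$, the product $v(X)\bar Q$ is integrable for every $\bar Q\in\bar{\mathcal Q}$, including $\bar Q=1$. By exactness, $\mathcal V(X)+\mathcal K(Q)-E[XQ]$ is the minimum over $\bar Q\in\bar{\mathcal Q}$ of

$$\big(\mathcal V(X)-E[v(X)\bar Q]+\bar{\mathcal J}(\bar Q)\big)+E\big[h(\bar Q,Q)+\bar Qv(X)-XQ\big].$$

Both terms are nonnegative. The first vanishes exactly when $\bar Q$ attains the supremum in (1.1). The second vanishes exactly when $X$ almost surely attains the supremum in (1.2) for $(p,q)=(\bar Q,Q)$, which is the stated condition. □

Measuring utility against a random benchmark, as proposed in [16, Section 3], leads to *state-dependent* regret functions $v(x,\omega)$. By this we mean normal convex integrands, in the sense of [15], that satisfy (A2) for each $\omega$. The definitions in Section 1 then apply $\omega$ by $\omega$, and the proofs of (1.6) and Lemma 1 are unchanged. In this larger class, regret and risk behave differently.

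**Theorem 4: state-dependent regret.** *Fix a penalty $\bar{\mathcal J}$.*

(a) *One has $\mathcal K=\mathcal K_0$ on all of $\mathcal L^2$ for every state-dependent $v$ if and only if every level set $\{\bar{\mathcal J}\le\gamma\}$, $\gamma\in\mathbb R$, is bounded in $\mathcal L^2$.*

(b) *Under (C4), for every state-dependent $v$ and every $Q\in\mathcal P_0$, one has $\mathcal R^*(Q)=\mathcal K_0(Q)$, with the infimum attained at some $\bar Q\preceq Q$.*

**Proof.** Sufficiency in (a) follows from Lemma 1. For necessity, suppose $\{\bar{\mathcal J}\le\gamma\}$ is unbounded. Choose in it $S_1=1$ and, for $j\ge2$, elements $S_j$ with $\|S_j\|_2\ge4^j$. Then $M=\sum_j2^{-j}S_j$ has $E[M]=1$ and $M\ge1/2$, but $M\notin\mathcal L^2$. Let

$$v(x,\omega)=\max\{x/(4M(\omega)),\,2x\},$$

so that $k(\cdot,\omega)$ is the indicator of $[1/(4M(\omega)),2]$.

For $Q\equiv1/4$ and $\bar Q\in\mathcal P_0$, finiteness of $\mathcal D(\bar Q,Q)$ would require $\bar Q\le M$, hence $\bar Q=M$, which is impossible. Thus $\mathcal K_0(Q)=\infty$. Yet

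$$\bar Q_n=2^{-n}+\sum_{j\le n}2^{-j}S_j,\qquad Q_n=\bar Q_n/(4M)$$

satisfy $\Phi(\bar Q_n,Q_n)\le\gamma$, with $0\le Q_n\le1/2$ and $Q_n\to Q$ almost surely. Hence $\mathcal K(Q)\le\gamma$.

For (b), we may assume $\mathcal K(Q)<\infty$, since otherwise $\bar Q=1$ serves. Each $k(\cdot,\omega)$ is continuous at $1$ and vanishes there. So for some $\eta\in(0,1)$, the event $B=\{\omega\mid k(1+\eta,\omega)+k(1-\eta,\omega)\le1\}$ has positive probability. The pairs $(1,1\pm\eta\mathbf 1_B)$ lie in $\operatorname{dom}\Phi$, and their second components have means on opposite sides of $1$.

Mix each term of an approximating sequence with the appropriate one of these pairs so as to get $E[Q_n]=1$. The weights required tend to $0$, so the result is still an approximating sequence. Now apply Lemma 3 with $S=Q_n$. The penalty does not increase, by (C4), and neither does $\mathcal D$, by (1.3). Since $\|\bar Q_n'\|_2\le\|Q_n\|_2$, Lemma 1 gives equality and attainment. A last application of Lemma 3, with $S=Q$, gives a minimizer $\bar Q\preceq Q$. □

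One classification is not obtained here, namely that of the penalties for which $\mathcal K=\mathcal K_0$ for all *state-independent* regret functions at once. For that property, (C4) and boundedness of the level sets are each sufficient, while (C3) is necessary but in general not sufficient.

To finish, we return to the superquantile regret (2.8), where (C4) allows even the minimization to be eliminated. Given $Q\in\mathcal P_0$, choose $t>0$ such that

$$Q_\alpha=\max\{(1-\alpha)Q,\,t\}$$

has mean $1$. For every density $\bar Q\ge(1-\alpha)Q$, the variable $Q_\alpha$ lies between $\bar Q$ and $t$, so $Q_\alpha\preceq\bar Q$ by (4.1). Theorem 3 and (3.1) then give

$$\mathcal R^*(Q)=\bar{\mathcal J}(Q_\alpha)\quad\text{for}\quad\mathcal R(X)=\inf_C\Big\{C+\bar{\mathcal R}\Big(\frac{\max\{0,X-C\}}{1-\alpha}\Big)\Big\}.\tag{4.5}$$

The same $Q_\alpha$ serves for every penalty satisfying (C4). For log-exponential $\bar{\mathcal R}$, for instance, $\mathcal R^*(Q)=E[Q_\alpha\log Q_\alpha]$.
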